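\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Un}{\mathrm{U}(n)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\im}{\operatorname{Im}}

\title{Scaled Paths on Compact Lie Groups and Euclidean Buildings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
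\maketitle

\begin{abstract}
A path in a Lie group can be rescaled by multiplying its Lie algebra valued derivative by a constant. For every compact connected Lie group $G$, we determine what the endpoints of all these rescalings remember about the path. Two Lipschitz paths from the identity have the same endpoint at every scale if and only if they are joined by a Lipschitz homotopy whose partial derivatives commute. The equivalence classes form a complete Euclidean building with the rank and Weyl group of $G$. This building takes the place of the real tree underlying the path signature. Every band-limited curve in $G$ based at the identity is the curve of endpoints of a unique shortest path. The derivative of that path stays in one adjoint orbit, which can be read off from the growth of the curve at imaginary scales. The main step is a construction of geodesics from invariant subspaces of Hardy space.
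\end{abstract}

\section{Introduction}

Time series of rotations, poses and phases are paths in compact Lie groups. In order to normalize such data for their signature kernel, \citet{LG} introduced the \emph{Lie algebra scaling} $\lambda\cdot\gamma$ of a path $\gamma:[0,1]\to G$. This is the path with the same initial point whose derivative, viewed in the Lie algebra $\fg$, is $\lambda\gamma'$. They point out that this operation does not respect the group structure. In particular, the endpoint of $\lambda\cdot\gamma$ is not a function of the endpoint of $\gamma$: one cannot compute $e^{\lambda X}e^{\lambda Y}$ from $e^Xe^Y$. For a path starting at the identity, the \emph{scaled endpoint curve}
\[
E(\gamma):\lambda\longmapsto(\lambda\cdot\gamma)_1
\]
therefore carries information about the route taken. Which information is it? The answer depends on the group.

\begin{itemize}
\item On a torus, $E(\gamma)(\lambda)=\exp(\lambda\int\gamma')$, so $E$ records the homotopy class of $\gamma$ relative to its endpoints.
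\item On the pose space $SO(3)^k$, each factor can be reparametrized separately without changing $E$. The relative timing of different joints is lost.
\item On $SU(3)$ there is no product structure to exploit. Nevertheless, we will see that a $C^1$ path whose derivative has distinct eigenvalues can be strictly shortened without moving any scaled endpoint, unless the ratios of those eigenvalues are constant.
\end{itemize}

This paper answers the question for all compact connected Lie groups.

\subsection{Contributions}

Let $G\subset\Un$ be a compact connected Lie group with a bi-invariant metric, and let $PG_e$ be the set of Lipschitz paths $\gamma:[0,1]\to G$ with $\gamma_0=e$. The answer involves two definitions.

\begin{definition}
A locally Lipschitz map $F$ from a smooth manifold to $G$ is \emph{flat} if, in local coordinates,
\[
[F^{-1}\partial_iF,\;F^{-1}\partial_jF]=0\quad\text{almost everywhere, for all } i,j.
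\]
Two paths are \emph{flat homotopic} if they are joined by a flat Lipschitz homotopy $[0,1]^2\to G$ that fixes their endpoints.
\end{definition}

Equivalently, at almost every point, every $2$-plane in the image of $dF$ has zero sectional curvature.

\begin{definition}
A \emph{band-limited curve} in $G$ is an entire function $U:\C\to M_n(\C)$ of exponential type with $U(\R)\subset G$ and $U(0)=e$. We write $\cB(G)$ for the set of these curves.
\end{definition}

Our main results are the following.

\begin{enumerate}
\item \textbf{(Fibres of $E$.)} We have $E(\alpha)=E(\beta)$ if and only if $\alpha$ and $\beta$ are flat homotopic (Theorem~\ref{thm:flat}).

\item \textbf{(Image of $E$ and normal form.)} The image of $E$ is $\cB(G)$. Each $U\in\cB(G)$ comes from a unique shortest path of constant speed. The derivative of this path lies almost everywhere in the adjoint orbit of one vector $\theta(U)$, which is given by the exponential types of $U$ in the representations of $G$ (Theorem~\ref{thm:reduced}).

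\item \textbf{(Geometry of the quotient.)} Let $d(U,V)$ be the least length of a path with scaled endpoint curve $U^{-1}V$. Then $(\cB(G),d)$ is a complete Euclidean building with the rank and Weyl group of $G$ (Theorem~\ref{thm:building}).
\end{enumerate}

We deduce that every flat map from a simply connected manifold factors through this building, and that flat spheres of dimension at least two bound flat balls (Corollary~\ref{cor:fill}). In Section~\ref{sec:examples} we compute $\theta$ for $C^1$ paths whose derivative avoids the singular elements of $\fg$. We also give a finite test for a discrete time series to be shortest, and show that the first result fails without compactness.

\subsection{Previous and related work}

The signature determines a path up to tree-like equivalence \citep{Chen,HL}, a relation which for $C^1$ paths is also described by homotopies of rank one \citep{Tlas}. The classes form a real tree; see \citet{LDZ}, and \citet{BP} for covering trees of length spaces. \citet{WY} proved a related factorization of Lipschitz maps through trees. Developments into matrix groups are known to separate the classes when the size of the matrices is allowed to grow \citep{HL,CL}, and they are used as features in machine learning \citep{LLN}. Here the group is fixed and only one scalar varies.

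Recovering length from developments at large scales is an idea of \citet{HL}, who used hyperbolic space. It was developed by \citet{LX} and \citet{BG}. Recently \citet{Medwed} proved that the signature asymptotics give the reduced length of every path of bounded variation. \citet{Schell} obtained the reduced length from the hyperbolic development, and characterized signatures by their decay. All of these results concern the tree, which corresponds to rank one in our setting. Our contribution is the case of higher rank. There $E$ forgets more than the signature does, and the shortest path in a class is generally not obtained by erasing parts of a given path. It has to be constructed.

For $G=\Un$, surjectivity of $E$ follows from the multiplicative representation of inner functions due to \citet{Potapov}. That representation is usually not unique. The case of uniqueness is described by the Brodskii--Kisilevskii theorem \citep{Brodskii}, and \citet{AD} treat the general inverse monodromy problem. We do not know of an earlier description of the fibres of $E$ by homotopies, of the normal form in one adjoint orbit, or of the building structure on $\cB(G)$, even for $\Un$.

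Several of our tools come from other settings. Polynomial loops in $G$ are related to a simplicial affine building \citep{Mitchell,Kramer}, and are modelled by shift-invariant subspaces \citep{PS}. \citet{Dietzel} studies the resulting lattice order on paraunitary polynomial matrices, and \citet{Hirai} relates modular lattices to buildings of type $A$. \citet{KNPS} send a differential equation with a large parameter into an asymptotic cone, which is a building by \citet{KL}. Smooth flat maps, with their spectral parameter, are essentially the curved flats of \citet{FP}. The new step here is that $\cB(G)$ is a \emph{convex} subset of the asymptotic cone.

\medskip
Section~\ref{sec:curves} defines $\theta$ and the metric on $\cB(G)$. Section~\ref{sec:lifting} lifts paths and flat maps from $G$ to $\cB(G)$. Section~\ref{sec:geodesics} constructs geodesics and proves the first two results, and Section~\ref{sec:building} proves the third. Section~\ref{sec:examples} contains examples.

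\subsection{Notation}

Time is written as a subscript. A dot denotes the ordinary time derivative, and $\gamma'_t=\gamma_t^{-1}\dot\gamma_t\in\fg$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the invariant inner product and norm on $\fg$, and $\ell(\gamma)=\int|\gamma'_t|\,dt$. The operator norm is $\|\cdot\|$. After multiplying the metric by a constant, we assume $\|X\|\le|X|$ on $\fg$. The open upper half-plane is $\C_+$.

We fix a maximal abelian subalgebra $\ft\subset\fg$, of dimension $r$, with Weyl group $\cW$ and closed Weyl chamber $\ft_+$. The adjoint orbit of $X\in\fg$ meets $\ft_+$ in one point $X^+$, which depends continuously on $X$.

\section{Compact Lie groups and band-limited curves}\label{sec:curves}

We first recall the structure theory and function theory that we need, and then combine them to put a metric on $\cB(G)$.

\subsection{A review of the Cartan projection}

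Let $G_\C$ be the Zariski closure of $G$ in $GL_n(\C)$. Every $g\in G_\C$ is uniquely of the form $\exp(iX)k$ with $X\in\fg$ and $k\in G$. Its \emph{Cartan projection} is $\kappa(g)=X^+$. The symmetric space $M=G_\C/G$, with base point $o$, is a CAT(0) space with distance
\[
d_M(go,ho)=|\kappa(g^{-1}h)|.
\]

Every finite-dimensional representation of $G$ extends to $G_\C$, with entries that are polynomials in the entries of $g$ and $g^{-1}$. The dominant weights are the points of a full lattice that lie in $\ft_+$, so their nonnegative multiples are dense in $\ft_+$. For a dominant weight $\mu$, let $\rho_\mu$ be the corresponding irreducible unitary representation. We choose signs so that the largest eigenvalue of the Hermitian matrix $i\,d\rho_\mu(X)$ is $\langle\mu,X^+\rangle$. This eigenvalue is simple when $X^+$ is interior to $\ft_+$. It follows that
\begin{equation}\label{eq:weight}
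\log\|\rho_\mu(g)\|=\langle\mu,\kappa(g)\rangle .
\end{equation}

For $a,b\in\ft_+$, write $a\preceq b$ if $\langle\mu,a\rangle\le\langle\mu,b\rangle$ for all dominant weights $\mu$, and hence for all $\mu\in\ft_+$. Taking $\mu=a$ gives
\begin{equation}\label{eq:order}
a\preceq b\quad\Longrightarrow\quad |a-b|^2\le|b|^2-|a|^2 .
\end{equation}

\subsection{Growth at imaginary scales}

Let $\cE$ be the set of nonzero entire functions of exponential type that are bounded on $\R$. For $f\in\cE$, the \emph{mean type}
\[
\tau(f)=\limsup_{s\to+\infty}s^{-1}\log|f(is)|
\]
is finite. We use the Phragm\'en--Lindel\"of inequality \citep[Theorem 6.2.4]{Boas},
\begin{equation}\label{eq:PL}
|f(z)|\le e^{\tau(f)\im z}\,\sup_\R|f|\qquad(\im z\ge0),
\end{equation}
and the identity $\tau(fg)=\tau(f)+\tau(g)$, which follows from the Nevanlinna factorization \citep[Theorems 9 and 10]{dB}. The upper limit defining $\tau$ need not be a limit, but it becomes one along a suitable ultrafilter.

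\begin{lemma}\label{lem:ultra}
There is an ultrafilter $\omega$ on the positive rationals such that $\lim_\omega s=\infty$ and $\lim_\omega s^{-1}\log|f(is)|=\tau(f)$ for every $f\in\cE$.
\end{lemma}

\begin{proof}
After multiplying by functions $ce^{iaz}$, it suffices to consider those $f$ with $\sup_\R|f|=1$ and $\tau(f)=0$. They satisfy $|f(is)|\le1$ by \eqref{eq:PL}. For such $f$ and $\epsilon>0$, let $N(f,\epsilon)$ be the set of rationals $s>1/\epsilon$ with $|f(is)|>e^{-\epsilon s}$.

A finite product $f_1\cdots f_k$ of such functions has mean type zero. By continuity, its modulus at $is$ exceeds $e^{-\epsilon s}$ for some rational $s>1/\epsilon$. This $s$ lies in every $N(f_j,\epsilon)$. The sets $N(f,\epsilon)$ thus have the finite intersection property, and we take any ultrafilter containing them.
\end{proof}

We fix $\omega$, and from now on $o(s)$ refers to the limit along $\omega$. Suppose $F$ is a nonzero matrix or vector with entries in $\cE\cup\{0\}$. We define $\tau(F)$ using $\|F(is)\|$, so that it is the largest mean type of an entry. Lemma~\ref{lem:ultra} then holds for $F$. So does \eqref{eq:PL}, by applying it to the matrix coefficients of $F$ between unit vectors.

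\subsection{The vector type}

The set $\cB(G)$ is a group under pointwise multiplication. Its identity is the constant curve $\one$, and $U(z)^{-1}=U(\bar z)^*$. A polynomial that vanishes on $G$ vanishes on $U(\R)$, and so on $U(\C)$. Hence $U(\C)\subset G_\C$. We will use two homomorphisms,
\[
\ev:\cB(G)\to G,\quad \ev(U)=U(1),\qquad\qquad \pi:\cB(G)\to(\fg,+),\quad \pi(U)=\frac{dU}{dz}(0).
\]

\begin{definition}
The \emph{vector type} of $U\in\cB(G)$ is $\theta(U)=\lim_\omega s^{-1}\kappa(U(is))\in\ft_+$.
\end{definition}

The limit exists because $U$ and $U^{-1}$ have exponential type. By \eqref{eq:weight} and Lemma~\ref{lem:ultra},
\begin{equation}\label{eq:type}
\langle\mu,\theta(U)\rangle=\tau(\rho_\mu\circ U)
\end{equation}
for every dominant weight $\mu$. In particular, $\theta(U)$ does not depend on $\omega$.

\begin{lemma}\label{lem:bernstein}
For $U\in\cB(G)$,
\begin{enumerate}
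\item $\kappa(U(z))\preceq(\im z)\,\theta(U)$ whenever $\im z\ge0$;
\item $\|U(z)\|\le e^{|\theta(U)|\,|\im z|}$ for all $z\in\C$;
\item $\pi(U)^+\preceq\theta(U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\rho_\mu\circ U$ is unitary on $\R$, so the first statement follows from \eqref{eq:weight}, \eqref{eq:PL} and \eqref{eq:type}. We have $\|g^{\pm1}\|\le e^{|\kappa(g)|}$ on $G_\C$. Together with \eqref{eq:order} and $U(\bar z)^*=U(z)^{-1}$, this gives the second statement.

For the third, write $U(is)=\exp(iX(s))k(s)$. Then
\[
\exp(2iX(s))=U(is)U(is)^*=I+2is\,\pi(U)+O(s^2),
\]
so $X(s)/s\to\pi(U)$ as $s\downarrow0$. Now apply the first statement.
\end{proof}

Define $d(U,V)=|\theta(U^{-1}V)|$. Theorem~\ref{thm:reduced} will show that this agrees with the description in the introduction. By Lemma~\ref{lem:bernstein},
\begin{equation}\label{eq:metric}
d(U,V)=\lim_\omega\frac{d_M(U(is)o,V(is)o)}{s}=\sup_{s>0}\frac{d_M(U(is)o,V(is)o)}{s}.
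\end{equation}
Let $M_\omega$ be the asymptotic cone $\lim_\omega(M,s^{-1}d_M,o)$. It is a complete CAT(0) space \citep[Chapters I.5 and II.3]{BH}.

\begin{proposition}\label{prop:metric}
The function $d$ is a complete left-invariant metric on $\cB(G)$, and $U\mapsto(U(is)o)_s$ is an isometric embedding of $\cB(G)$ into $M_\omega$.
\end{proposition}

\begin{proof}
Left invariance is clear. Symmetry, the triangle inequality and the last assertion follow from \eqref{eq:metric}. If $\theta(U)=0$, then $U$ is bounded by Lemma~\ref{lem:bernstein}, so $U=\one$.

A Cauchy sequence $U_k$ is locally uniformly bounded by the same lemma. A subsequence $U_{k_l}$ therefore converges locally uniformly to some $U\in\cB(G)$. The supremum in \eqref{eq:metric} gives $d(U_k,U)\le\liminf_l d(U_k,U_{k_l})$, which tends to zero as $k\to\infty$.
\end{proof}

\section{The scaled endpoint map}\label{sec:lifting}

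In this section we show that $\ev:\cB(G)\to G$ behaves like a covering map. Every Lipschitz path lifts uniquely, and a Lipschitz map of a cube lifts exactly when it is flat.

\subsection{Lifting paths}

For a Lipschitz path $\gamma$ and $z\in\C$, let $E_t(\gamma)(z)$ be the solution of
\begin{equation}\label{eq:ode}
\dot Y_t=z\,Y_t\gamma'_t,\qquad Y_0=I,
\end{equation}
and set $E(\gamma)=E_1(\gamma)$. For $\gamma\in PG_e$ and $\lambda\ge0$, we have $E_t(\gamma)(\lambda)=(\lambda\cdot\gamma)_t$. In terms of a basis $(e_j)$ of $\fg$ and the signature terms of \citet{LG}, Picard iteration gives
\[
E(\gamma)(z)=\sum_{m\ge0}z^m\sum_{j_1,\dots,j_m}S^{(j_1,\dots,j_m)}(\gamma)\,e_{j_1}\cdots e_{j_m}.
\]
The $m$th coefficient has norm at most $\ell(\gamma)^m/m!$. Thus $E(\gamma)\in\cB(G)$, and $E(\gamma)$ is determined by its values on any interval of scales. The definition applies to paths on any compact interval and with any initial point. It sends concatenations to products and reversed paths to inverses.

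\begin{lemma}\label{lem:length}
We have $\theta(E(\gamma))\preceq\int(\gamma'_t)^+dt$. In particular, $|\theta(E(\gamma))|\le\ell(\gamma)$.
\end{lemma}

\begin{proof}
The matrix $Y_t=\rho_\mu(E_t(\gamma)(is))^*$ solves
\begin{equation}\label{eq:herm}
\dot Y_t=sA_tY_t,\qquad Y_0=I,
\end{equation}
where $A_t=i\,d\rho_\mu(\gamma'_t)$. For every vector $v$,
\[
\tfrac{d}{dt}|Y_tv|^2\le2s\,\langle\mu,(\gamma'_t)^+\rangle\,|Y_tv|^2 .
\]
Integrate, and use \eqref{eq:type} and \eqref{eq:order}.
\end{proof}

\begin{proposition}[Path lifting]\label{prop:paths}
The map $\gamma\mapsto(E_t(\gamma))_t$ is a length-preserving bijection from $PG_e$ onto the set of Lipschitz paths in $\cB(G)$ that start at $\one$. Its inverse is composition with $\ev$. Moreover, $\pi(E_t(\gamma))=\int_0^t\gamma'$.
\end{proposition}

\begin{proof}
The identities $\ev E_t(\gamma)=\gamma_t$ and $\pi(E_t(\gamma))=\int_0^t\gamma'$ follow from \eqref{eq:ode}. For $t\le u$, Lemmas~\ref{lem:bernstein} and~\ref{lem:length} give
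\[
\Big|\int_t^u\gamma'\Big|\le d(E_t(\gamma),E_u(\gamma))\le\int_t^u|\gamma'| .
\]
So the lift is Lipschitz and has length $\ell(\gamma)$.

Conversely, let $U_t$ be a Lipschitz path with $U_0=\one$. Then $x_t=\pi(U_t)$ is Lipschitz by Lemma~\ref{lem:bernstein}. If $V\in\cB(G)$ has $|\theta(V)|\le\delta$, then $\|V(z)\|\le3$ for $|z|\le1/\delta$. Cauchy's estimates give
\[
\|V(z)-I-z\,\pi(V)\|\le6\delta^2|z|^2\qquad(\delta|z|\le1/2).
\]
Apply this to $V=U_t^{-1}U_{t+\epsilon}$. For fixed $z$ we obtain, uniformly in $t$,
\[
U_{t+\epsilon}(z)-U_t(z)=z\,U_t(z)(x_{t+\epsilon}-x_t)+O(\epsilon^2).
\]
Hence $t\mapsto U_t(z)$ is Lipschitz, with derivative $zU_t(z)\dot x_t$ almost everywhere. At $z=1$ this says that $\gamma_t=U_t(1)$ has $\gamma'=\dot x$. For general $z$ it then says that $U_t=E_t(\gamma)$.
\end{proof}

By left translation, $\ev$ preserves the length of every Lipschitz path. Also, two Lipschitz lifts of the same path coincide if they agree at one time.

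\subsection{Lifting flat maps}

\begin{lemma}\label{lem:cont}
If $(\gamma^k)'\to\gamma'$ weak-$*$ in $L^\infty$, then $E(\gamma^k)(z)\to E(\gamma)(z)$ for each $z$. This applies when $\gamma^k\to\gamma$ uniformly with a common Lipschitz constant.
\end{lemma}

\begin{proof}
The solutions of \eqref{eq:ode} for the $\gamma^k$ have a common Lipschitz constant. Any uniform limit of a subsequence solves the integral form of \eqref{eq:ode} for $\gamma$, which proves the first claim. Under the second hypothesis, $\dot\gamma^k\to\dot\gamma$ weak-$*$ and $(\gamma^k)^{-1}\to\gamma^{-1}$ uniformly.
\end{proof}

We also need the standard estimate of holonomy by curvature. Let $B=B_1du+B_2dv$ be a smooth $\fg$-valued form on a rectangle $R$, and let $\Omega=\partial_uB_2-\partial_vB_1+[B_1,B_2]$. The holonomy of $dY=YB$ around $\partial R$ satisfies
\begin{equation}\label{eq:stokes}
\|\mathrm{Hol}-I\|\le\iint_R\|\Omega\| .
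\end{equation}
Indeed, let $Y(u,v)$ be the transport along the bottom edge and then upwards. The matrix $D=\partial_uY-YB_1$ vanishes on the bottom edge and satisfies $\partial_vD=DB_2+Y\Omega$. All transports are unitary, so $\|D\|\le\int\|\Omega\|\,dv$ on the top edge. Integrating along that edge gives \eqref{eq:stokes}.

\begin{proposition}\label{prop:maps}
If $\tilde F:[0,1]^m\to\cB(G)$ is Lipschitz, then $\ev\circ\tilde F$ is Lipschitz and flat. Conversely, every flat Lipschitz map $F:[0,1]^m\to G$ with $F(0)=e$ has a unique Lipschitz lift $\tilde F$ with $\tilde F(0)=\one$.
\end{proposition}

\begin{proof}
For any Lipschitz $F$, the form $A=F^{-1}dF$ satisfies the Maurer--Cartan equation
\[
\partial_iA_j-\partial_jA_i=-[A_i,A_j]
\]
in the sense of distributions. So $F$ is flat if and only if $A$ is closed.

Suppose $F=\ev\circ\tilde F$. Apply Proposition~\ref{prop:paths} along line segments. It shows that $F$ is Lipschitz and that $A=d(\pi\circ\tilde F)$, which is closed.

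Now suppose $F$ is flat. Mollifying $A$ gives smooth, closed, uniformly bounded forms $A^k$ on cubes that exhaust $(0,1)^m$, with $A^k\to A$ almost everywhere. Consider two-dimensional rectangles $R$ parallel to the $i$th and $j$th axes, parametrized by a corner and two side lengths. By Fubini's theorem, almost every $R$ has the following property: at almost every point of $R$, and at almost every point of $\partial R$, the map $F$ is differentiable, $A^k\to A$, and $[A_i,A_j]=0$.

Fix such an $R$ and a real $\lambda$. By Lemma~\ref{lem:cont}, the holonomy of $\lambda A^k$ around $\partial R$ tends to $E(F|_{\partial R})(\lambda)$. By \eqref{eq:stokes}, its distance from $I$ is at most $\lambda^2\iint_R\|[A^k_i,A^k_j]\|$, which tends to zero. Thus $E(F|_{\partial R})=\one$. Lemma~\ref{lem:cont} extends this to all axis-parallel rectangles in the closed cube.

An axis-parallel polygonal loop lies in a finite rectangular grid, whose $2$-skeleton is simply connected. We may therefore define $\tilde F(p)=E(F\circ c)$ using any axis-parallel polygonal path $c$ from $0$ to $p$. This map lifts $F$, and it is Lipschitz by Lemma~\ref{lem:length}. Uniqueness follows from Proposition~\ref{prop:paths}.
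\end{proof}

\section{Reduced paths and flat homotopies}\label{sec:geodesics}

So far we do not know that $\cB(G)$ is even connected. We now show that it contains the geodesic of $M_\omega$ between any two of its points. The construction takes place in $\cB_n=\cB(\Un)$, and we prove afterwards that it does not leave $G$.

\subsection{Growth profiles}

Consider families $P(s)$ of positive definite $n\times n$ matrices. Write $P\approx Q$ if, for each $\epsilon>0$,
\[
\{s:\ e^{-\epsilon s}Q(s)\le P(s)\le e^{\epsilon s}Q(s)\}\in\omega .
\]
This equivalence relation is preserved by sums, inverses and transposes. It is also preserved by $P\mapsto TPT^*$ for any invertible family $T(s)$.

\begin{definition}
The \emph{growth profile} of $U\in\cB_n$ is $P_U(s)=U(is)U(is)^*$. Let $\cC$ be the class of families $P$ such that $P\approx P_U$ for some $U\in\cB_n$.
\end{definition}

Let $H^2_k$ be the Hardy space of $\C^k$-valued functions on $\C_+$.

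\begin{theorem}[Beurling--Lax; \citealp{Lax}]\label{thm:lax}
Suppose a nonzero closed subspace of $H^2_n$ is invariant under multiplication by $e^{iaz}$ for all $a\ge0$. Then it equals $WH^2_k$, where $k\le n$ and $W$ is a bounded holomorphic $n\times k$ matrix function on $\C_+$ whose boundary values are isometries almost everywhere.
\end{theorem}

\begin{lemma}\label{lem:sum}
For $U,V\in\cB_n$, there is $W\in\cB_n$ with $P_W\approx P_U+P_V$.
\end{lemma}

\begin{proof}
The claim is unaffected if $U$, $V$ and $W$ are multiplied by a common factor $e^{iaz}$. So we may assume $\|U\|,\|V\|\le1$ on $\C_+$. By Theorem~\ref{thm:lax},
\[
\overline{UH^2_n+VH^2_n}=WH^2_k .
\]

We first show that $W$ can be taken in $\cB_n$. The columns of $U/(z+i)$ lie in $WH^2_k$. Hence $U=WA$, where the columns of $A/(z+i)$ lie in $H^2_k$. On $\R$ we have $A=W^*U$, so $\|A\|\le1$ on $\C_+$ by Smirnov's maximum principle. Likewise $V=WB$ with $\|B\|\le1$. Since $U(z)$ is invertible, $k=n$, and $W^{-1}=AU^{-1}$ has norm at most $e^{c\im z}$ on $\C_+$ for some $c\ge0$.

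Define $W(z)=(W(\bar z)^{-1})^*$ in the lower half-plane. Then $\|W(z)\|\le e^{c|\im z|}$ on both sides of $\R$. The two boundary values agree almost everywhere, because they are unitary. By dominated convergence and Morera's theorem, $W$ is entire. After right multiplication by a constant unitary matrix, $W\in\cB_n$, and then $A=W^{-1}U$ and $B=W^{-1}V$ lie in $\cB_n$ too.

Let $F$ be the $n\times2n$ matrix $(A\ \ B)$. Multiplication by $W$ is an isometry, so $FH^2_{2n}$ is dense in $H^2_n$. We claim that some nonzero $n\times n$ minor $f$ of $F$ has $\tau(f)\ge0$.

Suppose not. By \eqref{eq:PL}, there is $\epsilon>0$ such that every minor is $e^{i\epsilon z}$ times a bounded function on $\C_+$. The Cauchy--Binet formula gives
\begin{equation}\label{eq:det}
\det(f_1,\dots,f_n)\in e^{i\epsilon z}H^2_1
\end{equation}
whenever each column is $f_j=Fh_j$ for a bounded $h_j\in H^2_{2n}$. Such columns are bounded, and they are dense in $H^2_n$. With $n-1$ bounded columns fixed, the determinant is a continuous map $H^2_n\to H^2_1$ in the remaining column. The subspace $e^{i\epsilon z}H^2_1$ is closed. Replacing one column at a time, we obtain \eqref{eq:det} for all bounded $f_1,\dots,f_n\in H^2_n$. In particular $(z+i)^{-n}\in e^{i\epsilon z}H^2_1$. This is false, since functions in that space decay exponentially along the imaginary axis. The claim follows.

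At $z=is$ we now have $FF^*\le2I$ and, by Cauchy--Binet again, $\det FF^*\ge|f(is)|^2\ge e^{-o(s)}$. Hence $FF^*\approx I$, and
\[
P_U+P_V=W\,FF^*\,W^*\approx P_W.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:power}
For $U\in\cB_n$ and $t\in[0,1]$, the family of matrix powers $P_U^{\,t}$ belongs to $\cC$.
\end{lemma}

\begin{proof}
The class $\cC$ contains $I$, and it is closed under sums by Lemma~\ref{lem:sum}. Replacing a curve $V$ by $e^{-ibz/2}V$ multiplies its profile by $e^{bs}$. Replacing $V$ by $(V^{-1})^\intercal$ turns its profile into $(P_V^{-1})^\intercal$. So $\cC$ is closed under these two operations, and therefore also under $(P,Q)\mapsto(P^{-1}+Q^{-1})^{-1}$.

Let $p_1(s)\ge\dots\ge p_n(s)$ be the eigenvalues of $P_U(s)$, and let $b_j=\lim_\omega s^{-1}\log p_j(s)$. Then $\cC$ contains
\[
Q(s)=\sum_{j=1}^n\Big(e^{-tb_js}I+e^{(1-t)b_js}P_U(s)^{-1}\Big)^{-1}.
\]
On an eigenvector of $P_U(s)$ with eigenvalue $p_k$, this matrix acts by
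\[
p_k^{\,t}\sum_{j=1}^n\frac{1}{q_{jk}^{\,t}+q_{jk}^{\,t-1}},\qquad q_{jk}=p_ke^{-b_js}.
\]
Every denominator is at least $1$. Since $q_{kk}=e^{o(s)}$, the term with $j=k$ is at least $e^{-o(s)}$. The sum thus lies between $e^{-o(s)}$ and $n$, so $Q\approx P_U^{\,t}$.
\end{proof}

\subsection{Geodesics}

\begin{proposition}\label{prop:geodesic}
For $U\in\cB(G)$, there are curves $V_t\in\cB(G)$, $0\le t\le1$, with $V_0=\one$, $V_1=U$ and
\begin{equation}\label{eq:geodesic}
\theta(V_t^{-1}V_u)=(u-t)\,\theta(U)\qquad(0\le t\le u\le1).
\end{equation}
Consequently $\cB(G)$ is a closed convex subset of $M_\omega$, and hence a complete CAT(0) space.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:power}, choose $V_t\in\cB_n$ with $P_{V_t}\approx P_U^{\,t}$, taking $V_0=\one$ and $V_1=U$. Write $U(is)=\exp(iX(s))k(s)$ with $X(s)\in\fg$, so that $P_U^{\,t}=\exp(2itX(s))$. Define $R_t(s)$ by
\[
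V_t(is)=\exp(itX(s))\,R_t(s).
\]
Then $R_tR_t^*\approx I$, that is, $\|R_t(s)^{\pm1}\|\le e^{o(s)}$.

We show that $V_t\in\cB(G)$. Since $G$ is a closed subgroup of $\Un$, there are a real representation $\rho:\Un\to\mathrm{O}(m)$ and a nonzero $w\in\R^m$ whose stabilizer is exactly $G$ \citep[Section III.4]{BtD}. Extend $\rho$ to a representation of $GL_n(\C)$ on $\C^m$. Then $G_\C$ fixes $w$. The function
\[
f(z)=\rho(V_t(z)^{-1})\,w
\]
is entire of exponential type, and it is bounded and real on $\R$. Since $\exp(-itX(s))\in G_\C$, we have $f(is)=\rho(R_t(s)^{-1})w$. Thus $|f(is)|\le e^{o(s)}$, and Lemma~\ref{lem:ultra} gives $\tau(f)\le0$. By \eqref{eq:PL}, $f$ is bounded on $\C_+$, and by reflection it is bounded on $\C$. So $f$ is constant, equal to $f(0)=w$. This means that $V_t(\R)\subset G$.

It follows that $R_t(s)\in G_\C$, with $\|\rho_\mu(R_t(s)^{\pm1})\|\le e^{o(s)}$ for every $\mu$. Since
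\[
V_t(is)^{-1}V_u(is)=R_t(s)^{-1}\exp\big(i(u-t)X(s)\big)R_u(s),
\]
equation \eqref{eq:weight} gives \eqref{eq:geodesic}. In particular, $V_t$ is a geodesic from $\one$ to $U$. By left translation, any two points of $\cB(G)$ are joined by a geodesic. Geodesics in $M_\omega$ are unique, so $\cB(G)$ is convex. It is closed by Proposition~\ref{prop:metric}.
\end{proof}

\subsection{The image and fibres of the scaled endpoint map}

\begin{definition}
A path $\gamma\in PG_e$ is \emph{reduced} if $(\gamma'_t)^+=\theta(E(\gamma))$ for almost every $t$.
\end{definition}

\begin{theorem}\label{thm:reduced}
Every $U\in\cB(G)$ equals $E(\gamma)$ for exactly one reduced path $\gamma$. Every $\alpha\in PG_e$ with $E(\alpha)=U$ satisfies $\ell(\alpha)\ge|\theta(U)|$, with equality if and only if $\alpha$ is a monotone reparametrization of $\gamma$.
\end{theorem}

\begin{proof}
Let $V_t$ be as in Proposition~\ref{prop:geodesic}, and let $\gamma_t=\ev V_t$. By Proposition~\ref{prop:paths}, $E(\gamma)=U$ and $\ell(\gamma)=|\theta(U)|$. For $t<u$, Lemma~\ref{lem:bernstein} gives
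\[
\Big(\int_t^u\gamma'\Big)^+=\pi(V_t^{-1}V_u)^+\preceq(u-t)\,\theta(U).
\]
So $(\gamma'_t)^+\preceq\theta(U)$ almost everywhere, and in particular $|\gamma'_t|\le|\theta(U)|$. The length of $\gamma$ forces equality of these norms almost everywhere. By \eqref{eq:order}, $\gamma$ is reduced.

Any $\alpha$ with $E(\alpha)=U$ lifts to a path of length $\ell(\alpha)$ from $\one$ to $U$. In a CAT(0) space, this length is at least $d(\one,U)$, with equality exactly for the monotone reparametrizations of the geodesic. If $\alpha$ is reduced, then it has constant speed $|\theta(U)|$, and so $\alpha=\gamma$.
\end{proof}

\begin{remark}\label{rem:independent}
The curves $V_t$ were chosen in $\cB_n$ without reference to $G$ or its metric. So the reduced path of $U$ is the same for all bi-invariant metrics, and the same in $G$ as in $\Un$.
\end{remark}

\begin{theorem}\label{thm:flat}
Two paths $\alpha,\beta\in PG_e$ satisfy $(\lambda\cdot\alpha)_1=(\lambda\cdot\beta)_1$ for all $\lambda\ge0$ if and only if they are flat homotopic.
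\end{theorem}

\begin{proof}
By analyticity, the first condition says that $E(\alpha)=E(\beta)$. Suppose it holds. Let $\tilde F(u,t)$ be the point at fraction $u$ of the geodesic from $E_t(\alpha)$ to $E_t(\beta)$. Convexity of the CAT(0) metric makes $\tilde F$ Lipschitz. It is constant on each of the edges $t=0$ and $t=1$. By Proposition~\ref{prop:maps}, $\ev\circ\tilde F$ is a flat homotopy from $\alpha$ to $\beta$.

Conversely, a flat homotopy $F$ has a Lipschitz lift with $\tilde F(0,0)=\one$. By uniqueness of path lifting, $\tilde F$ is constant on each of the edges $t=0$ and $t=1$. Hence $E(\alpha)=\tilde F(0,1)=\tilde F(1,1)=E(\beta)$.
\end{proof}

\begin{corollary}\label{cor:fill}
\leavevmode
\begin{enumerate}
\item Every flat map from a simply connected manifold to $G$ is $\ev\circ\tilde F$ for a locally Lipschitz map $\tilde F$ into $\cB(G)$.
\item For $m\ge2$, every flat map $S^m\to G$ extends to a flat Lipschitz map of the ball.
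\item If a loop of length $L$ is closed at every scale, then it bounds a flat Lipschitz disc of area at most $L^2/4\pi$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:maps} and left translation, a flat map has a unique Lipschitz lift on each coordinate cube with any prescribed value over one point. The germs of lifts therefore form a covering space of the manifold. This proves the first statement. For the second, cone off the lift along geodesics and apply $\ev$.

For the third, the loop lifts to a loop of length $L$ in a CAT(0) space. By the majorization theorem of \citet{Res}, the lift is the boundary of a $1$-Lipschitz map from a convex planar region of perimeter $L$. Compose with $\ev$, which is $1$-Lipschitz because it preserves lengths, and use the planar isoperimetric inequality.
\end{proof}

\section{The building of scaled endpoints}\label{sec:building}

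\subsection{Background on Euclidean buildings}

We use the axioms of \citet{Parreau}. A \emph{Euclidean building} of type $(\ft,\cW)$ is a metric space with an atlas of isometric embeddings of $\ft$. Their images are called \emph{apartments}, and the images of translated Weyl chambers are called \emph{sectors}. The axioms are as follows.
\begin{enumerate}
\item[(A1)] The atlas is closed under precomposition with $\cW\ltimes\ft$.
\item[(A2)] Two charts overlap in a closed convex set, on which they differ by an element of $\cW\ltimes\ft$.
\item[(A3)] Any two points lie in an apartment.
\item[(A4)] Any two sectors contain subsectors that lie in one apartment.
\item[(A5)] For each apartment $A$ and $x\in A$, there is a $1$-Lipschitz retraction onto $A$ whose fibre over $x$ is $\{x\}$.
\end{enumerate}
A building with $r=1$ is a real tree.

Suppose $G$ is semisimple. Then $M_\omega$ is a Euclidean building of type $(\ft,\cW)$ by \citet[Theorem 5.2.1]{KL}; \citet{Parreau} proves the equivalence of the two systems of axioms. We give $M_\omega$ its maximal atlas and use the following facts \citep[Sections 3 and 4]{KL}.
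\begin{enumerate}
\item[(F1)] Every isometric copy of $\R^r$ is an apartment, and every complete geodesic lies in an apartment.
\item[(F2)] The Tits boundary $\partial M_\omega$ is a spherical building. Its chambers and apartments are the boundaries of sectors and apartments. The rays from a point to a chamber at infinity form a sector, and two sectors with the same boundary share a subsector.
\item[(F3)] The space of directions at a point is a spherical building, and each apartment through the point determines an apartment in it.
\item[(F4)] In a spherical building, each point has an antipode in each apartment. A point interior to a chamber and any one of its antipodes lie in exactly one apartment.
\item[(F5)] If a closed convex subset of a spherical building contains an apartment, then it is a subbuilding. In particular, any two of its points lie in an apartment contained in it.
\end{enumerate}

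\subsection{The building structure}

\begin{theorem}\label{thm:building}
Let $G$ be a compact connected Lie group. The map $E$ identifies the flat homotopy classes in $PG_e$ with $\cB(G)$, and $(\cB(G),d)$ is a complete Euclidean building of type $(\ft,\cW)$. The group $\cB(G)$ acts on this building simply transitively by isometries.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:metric} and Theorems~\ref{thm:reduced} and~\ref{thm:flat}, only the building axioms remain. First let $G$ be semisimple, and view $\cB=\cB(G)$ as a closed convex subset of $M_\omega$. Take as atlas the charts of $M_\omega$ whose images lie in $\cB$. Axioms (A1), (A2) and (A5) are inherited.

For $X\in\ft$, the curve $z\mapsto e^{zX}$ has vector type $X^+$. So for each $U\in\cB$, the set $\{Ue^{zX}:X\in\ft\}$ is an isometric copy of $\ft$. By (F1), it is an apartment through $U$. By (F3) and (F4), any geodesic ending at $U$ makes angle $\pi$ with some ray from $U$ in this apartment. Thus geodesics in $\cB$ can be prolonged indefinitely within $\cB$. Moreover, $\partial\cB$ is a closed convex subset of $\partial M_\omega$ containing an apartment, so (F5) applies to it.

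Next, let $A$ be an apartment of $M_\omega$ with $\partial A\subset\partial\cB$. We claim that $A\subset\cB$. Choose two opposite chambers of $\partial A$. The sectors from $\one$ to these chambers lie in $\cB$, and by (F2) each has a subsector in $A$. The convex hull of two sectors of $A$ with opposite directions is all of $A$. This proves the claim.

For (A4), take two sectors in $\cB$. By (F5), their boundary chambers lie in an apartment $\partial A\subset\partial\cB$. Then $A\subset\cB$, and $A$ contains subsectors of both by (F2).

For (A3), take distinct $U,V\in\cB$. Prolong the geodesic from $U$ to $V$ to a ray with endpoint $\xi\in\partial\cB$. By (F5), $\xi$ lies in a closed chamber $c\subset\partial\cB$. Take the ray from $U$ to an interior point of $c$, and prolong it backwards to a complete geodesic in $\cB$. By (F1), this geodesic lies in an apartment $A$ of $M_\omega$. By (F4), $\partial A$ is the only apartment containing its two ends. Hence (F5) gives $\partial A\subset\partial\cB$, and so $A\subset\cB$. Since $U\in A$ and $\xi\in c\subset\partial A$, the apartment $A$ contains the ray from $U$ to $\xi$. It therefore contains $V$.

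For general $G$, write $\fg$ as the orthogonal sum of its centre $\mathfrak z$ and the Lie algebra of the commutator subgroup $G'$. The homomorphism
\[
\mathfrak z\times\cB(G')\to\cB(G),\qquad(Z,V)\mapsto e^{zZ}V,
\]
is an isometric embedding, because $\theta(e^{zZ}V)=Z+\theta(V)$. It is onto by Theorem~\ref{thm:reduced}, since the central part of $\gamma'$ factors out of \eqref{eq:ode}. So $\cB(G)$ is the product of a Euclidean space and the building $\cB(G')$.
\end{proof}

The apartments give flat maps of full rank through every reduced path, however irregular its derivative is.

\begin{corollary}
Every reduced path is the image of a straight segment under a flat map $F:\R^r\to G$ that preserves the length of every Lipschitz path. At almost every point, $F^{-1}dF$ is an isometry onto a maximal abelian subalgebra of $\fg$.
\end{corollary}

\begin{proof}
Choose an apartment containing $\one$ and $E(\gamma)$. It contains the geodesic between them, which is the lift of $\gamma$. Let $F$ be the restriction of $\ev$ to this apartment. By Propositions~\ref{prop:paths} and~\ref{prop:maps}, $F$ is flat and preserves lengths. Applying the latter along lines in a countable dense set of directions shows that $F^{-1}dF$ is isometric almost everywhere. Its image is abelian of dimension $r$.
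\end{proof}

\section{Examples}\label{sec:examples}

For a torus, the building is the vector space $\fg$. For $SO(3)$ it is a real tree, and for $SO(3)^k$ it is a product of $k$ trees, one for each joint. In this section we compute lengths in the building for a general compact group, and then examine a noncompact group.

\subsection{Piecewise smooth paths and discrete time series}

We use a standard adiabatic estimate, and include a proof because our coefficients are only continuous. A function is \emph{piecewise continuous} if it extends continuously to each closed interval of a finite partition.

\begin{lemma}\label{lem:adiabatic}
Let $A_t$ be a piecewise continuous Hermitian matrix whose largest eigenvalue $a(t)$ is simple on each closed piece. Suppose that at each break the top eigenvectors on the two sides are not orthogonal. Then the solution of \eqref{eq:herm} satisfies $\lim_{s\to\infty}s^{-1}\log\|Y_1\|=\int_0^1a(t)\,dt$.
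\end{lemma}

\begin{proof}
The upper bound follows as in Lemma~\ref{lem:length}. Let $v$ be a unit top eigenvector of $A_0$, and put $w_t=Y_tv/|Y_tv|$. Let $\Pi_t$ be the top eigenprojection, and put $p_t=\langle\Pi_tw_t,w_t\rangle$. Since $s^{-1}\log|Y_1v|=\int\langle A_tw_t,w_t\rangle\,dt$, it suffices to show that $p_t\to1$ for almost every $t$. By the hypothesis at the breaks and induction, it is enough to prove the following on each piece $[t_0,t_1]$: if $\liminf_sp_{t_0}>0$, then $p_t\to1$ for all $t\in(t_0,t_1]$.

Let $\delta>0$ be a lower bound for the spectral gap on the piece. Choose a smooth Hermitian $\tilde\Pi_t$ within $\epsilon$ of $\Pi_t$, and put $q_t=\langle\tilde\Pi_tw_t,w_t\rangle$, so that $|p-q|\le\epsilon$. From $\dot w=s(A-\langle Aw,w\rangle)w$ we get
\[
\dot q\ge2s\big(\delta\,p(1-p)-2\epsilon\sup\|A\|\big)-\sup\|\partial_t\tilde\Pi\| .
\]
Fix $0<\eta<\frac12\liminf_sp_{t_0}$. Choose $\epsilon<\eta/2$ so small that the expression in large parentheses has a positive lower bound when $\eta\le q\le1-\eta$. For large $s$, the function $q$ starts above $\eta$, reaches $1-\eta$ within time $O(1/s)$, and does not fall below that value afterwards. Since $\eta$ is arbitrary, the claim follows.
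\end{proof}

\begin{proposition}
Suppose $\gamma$ is $C^1$ and $(\gamma'_t)^+$ is interior to $\ft_+$ for every $t$. Then
\[
\theta(E(\gamma))=\int_0^1(\gamma'_t)^+\,dt .
\]
Consequently $\gamma$ is shortest among the paths with its scaled endpoints if and only if all the vectors $(\gamma'_t)^+$ lie on one ray.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:adiabatic} to $A_t=i\,d\rho_\mu(\gamma'_t)$ for each $\mu$, and use \eqref{eq:type}. The last assertion follows from Theorem~\ref{thm:reduced} and the case of equality in the triangle inequality.
\end{proof}

This proves the statement about $SU(3)$ in the introduction. We next allow corners and repeated eigenvalues. Suppose $\gamma'$ is piecewise continuous and the eigenvalues $a_1\ge\dots\ge a_n$ of $i\gamma'_t$ do not depend on $t$. For each $k$ with $a_k>a_{k+1}$, the first $k$ eigenvectors span a well-defined subspace on each side of a corner. We call the corner \emph{transverse} if, for every such $k$, no nonzero vector of one subspace is orthogonal to the other subspace.

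\begin{proposition}
If $\gamma'$ is piecewise continuous with constant eigenvalues and transverse corners, then $\gamma$ is reduced. When $\gamma'$ is piecewise constant, these two conditions are also necessary.
\end{proposition}

\begin{proof}
By Remark~\ref{rem:independent}, we may take $G=\Un$ with the Frobenius metric. We identify $X^+$ with the decreasing list of eigenvalues of $iX$. Write $\theta=\theta(E(\gamma))$.

If $a_k>a_{k+1}$ or $k=n$, then $i\gamma'_t$ acts on $\Lambda^k\C^n$ with simple top eigenvalue $b=a_1+\dots+a_k$. Transversality says exactly that the top eigenvectors on the two sides of a corner are not orthogonal. So Lemma~\ref{lem:adiabatic} gives $\theta_1+\dots+\theta_k=b$ for these $k$. Summation by parts gives $\langle a,\theta\rangle=|a|^2$. Since $|\theta|\le\ell(\gamma)=|a|$, we conclude that $\theta=a$.

Conversely, a reduced path has constant eigenvalues by definition. Suppose its derivative is piecewise constant, and some corner is not transverse for an index $k$. Let $V$ be the scaled endpoint curve of the subpath that extends a small time $\epsilon$ to each side of this corner. The two top eigenprojections on $\Lambda^k\C^n$ have product zero. Hence
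\[
\tau(\Lambda^kV)\le2\epsilon b-\epsilon(a_k-a_{k+1}).
\]
This contradicts $\theta(V)=2\epsilon a$, which holds by \eqref{eq:geodesic}.
\end{proof}

The exponential interpolation of a discrete time series \citep[Section 2.3]{LG} has piecewise constant derivative. After reparametrizing at constant speed, we can therefore decide whether it is shortest by computing eigenvalues and finitely many determinants.

\subsection{A noncompact group}

Theorem~\ref{thm:flat} fails for the Heisenberg group, whose Lie algebra has basis $X$, $Y$ and $Z=[X,Y]$. A planar loop $(x_t,y_t)$ of signed area $a$ defines a path with $\gamma'=\dot xX+\dot yY$, and $(\lambda\cdot\gamma)_1=\exp(\lambda^2aZ)$. Take the loop based at the origin that runs counterclockwise around $[0,1]^2$ and then clockwise around $[-1,0]\times[0,1]$. Then $a=0$, so $\gamma$ is closed at every scale.

A flat homotopy from $\gamma$ to the constant path would project to a Lipschitz disc in the plane whose Jacobian vanishes almost everywhere. Stokes' theorem would give $\oint x^2\,dy=0$. For this loop the integral equals $2$.

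\section{Conclusion}

On a compact Lie group, the endpoints of the Lie algebra scalings of a path form a complete invariant of flat homotopy. The resulting theory runs parallel to that of the signature. Flat homotopies replace tree-like equivalence, a Euclidean building replaces the tree, and each class contains a unique shortest path. We close with two questions that our methods leave open.

\begin{enumerate}
\item Suppose $e^{\lambda X_1}\cdots e^{\lambda X_k}=e$ for all $\lambda$, with $X_j\in\fg$. Theorem~\ref{thm:flat} derives this relation from a flat Lipschitz disc. Can it always be derived in finitely many steps from the relations $e^{\lambda X}e^{\lambda Y}=e^{\lambda(X+Y)}$ with $[X,Y]=0$?

\item What are the fibres of $E$ for noncompact groups such as $SE(3)$ and $SL(2,\R)$? Our arguments use boundedness at real scales throughout, and the Heisenberg example shows that further relations can occur without it.
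\end{enumerate}

\end{document}
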